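\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{notn}{Notation}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hardness of Learning Distinguishable Probabilistic Automata\\ Without Resets via Exact Masking of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Probabilistic Finite State Automata (PFSA) with deterministic transitions can be learned in polynomial time from independent runs, provided that their states are distinguishable. We show that this guarantee is lost when the source cannot be reset. If learning parity with noise is hard, no polynomial-time algorithm learns to predict such an automaton from a single stream. This holds for binary automata with at most $n$ states in which every state has stationary probability at least $1/(2n)$, and any two states differ by $\Omega(n^{-3})$ in the probability of the very next symbol. Their stationary streams are computationally indistinguishable from white noise. We also determine how the number of resets must grow with the separation $\mu$ between states: $\mu^{-2}$ runs suffice, up to polynomial factors in the other parameters, and the exponent $2$ cannot be lowered. The proof uses biases that separate all states but cancel exactly on averaging, and a reduction that generates the stream backwards in time.
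\end{abstract}

\section{Introduction and Motivation}
This paper concerns the time needed to learn a finite state source by watching it run, when the observer cannot return the source to its initial state.

A PFSA emits a random symbol whose law depends on the current state, and the state and the symbol together determine the next state. These models are also called probabilistic deterministic finite automata, or unifilar sources. Kearns \textit{et al.}~\cite{K94} showed that learning them is at least as hard as learning parity with noise (LPN). The standard remedy is to require that different states be statistically distinguishable. Under this condition, Ron, Singer and Tishby~\cite{RST98} gave a polynomial-time algorithm for acyclic automata, and Clark and Thollard~\cite{CT04} gave one for general automata. Their state-merging method has since been refined~\cite{PG07}, and applied to hidden Markov models~\cite{GKPP06} and to reinforcement learning~\cite{RD21}.

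The guarantees of~\cite{RST98,CT04,PG07} assume independent strings, each generated from the start state. A text, a sensor record or a physical process usually supplies one long stream. There are good reasons to expect that this should not matter. Resets can be dispensed with in active learning of deterministic automata~\cite{RS93}, in passive learning of randomly labeled automata~\cite{F97}, and in learning rapidly mixing probabilistic suffix automata~\cite{RST96}. An observer who knows the model identifies the current state exponentially fast~\cite{TC11}. Moreover, a stream of polynomial length carries enough information for accurate prediction~\cite{HJW24}. Single-stream reconstruction has been studied at least since the work of Rudich~\cite{R85} (see also~\cite{SS04}), but to our knowledge the following question has remained unanswered:

{\itshape Can every PFSA with distinguishable states be learned in polynomial time from one stream? If not, how many resets are needed?}

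We answer the first question in the negative, under the standard LPN assumption. The answer holds for a particularly strong form of distinguishability, in which the next-symbol laws of any two states are at distance at least $\mu$. It also holds for a weak form of learning, in which one only has to predict well on average. For the second question, we show that polynomial-time learning is possible with $\mu^{-2}$ runs and impossible with $\mu^{-2+c}$ runs for any $c>0$, in both cases allowing polynomial factors in the other parameters.

The known hard instances do not give these results. If the automaton of~\cite{K94} is run in a loop, its stream splits into independent runs. Once its probabilities are perturbed so as to separate the states, state merging learns it. A hard instance must disclose information about its whole state at every step, and yet never allow an efficient observer to locate that state. It cannot use private coin flips for this purpose, because its transitions are deterministic. We construct an automaton that computes a short \textit{mask} from its own past output, and uses that mask to hide the computation of the next one.

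Section~\ref{secprelim} fixes the model and reviews the closest results. Section~\ref{seccancel} proves the cancellation identity, and Section~\ref{secmachine} builds the automaton. Section~\ref{secgen} generates its stream from noisy parities and proves the main result. Section~\ref{secperf} gives upper bounds with and without resets, which are compared with the lower bounds in Section~\ref{seccomplex}. Sections~\ref{secdiscuss} and~\ref{secsumm} interpret the results and list the remaining questions.

\section{Preliminary Concepts and Related Work}\label{secprelim}
\begin{defn}[PFSA]
A PFSA is a tuple $G=(Q,\Sigma,\delta,q_0,\pi)$, with finite state set $Q$, finite alphabet $\Sigma$, transition map $\delta:Q\times\Sigma\to Q$ and start state $q_0$. Each state $q$ has a probability distribution $\pi_q$ on $\Sigma$, called its \textit{row}. In state $q$, the automaton emits $\sigma\sim\pi_q$ and moves to $\delta(q,\sigma)$. A \textit{run} is a string emitted from $q_0$.
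\end{defn}

\begin{notn}
We extend $\delta$ to strings, and write $\TV$ for total variation distance. \textit{White noise} is a sequence of independent uniform symbols. For $a\in\F$, we put $\chi(a)=(-1)^a$.
\end{notn}

\begin{defn}[Separated PFSA]
A PFSA is $\mu$-separated if $\TV(\pi_q,\pi_{q'})\ge\mu$ whenever $q\ne q'$. The class of $\mu$-separated PFSA over $\Sigma$ with at most $n$ states is denoted by $\mathcal{G}(n,\Sigma,\mu)$.
\end{defn}

Distinguishability in the sense of~\cite{RST98,CT04} asks that each pair of states give noticeably different probabilities to some string. Separation asks that a single symbol already do so.

\begin{defn}[Learner, Risk and Cost]
A learner with $R$ runs of length $T$ receives $R-1$ independent runs in full, and then reads one more independent run symbol by symbol. Before the $t$-th symbol of this last run, it outputs a distribution $\widehat\pi_t$. If $q(t)$ is the state that emits this symbol, the \textit{risk} is
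\begin{gather*}
\frac1T\sum_{t=1}^T\E\,\TV(\pi_{q(t)},\widehat\pi_t)^2 .
\end{gather*}
The \textit{cost} is $RT$ plus the running time. The case $R=1$ is learning from a single stream.
\end{defn}

\begin{defn}[Polynomial Learner]
A polynomial learner is given $n,\Sigma,\mu,\varepsilon$, and chooses $R$ and $T_0$ polynomial in $n,|\Sigma|,1/\mu,1/\varepsilon$. For every given $T\ge T_0$, it has risk at most $\varepsilon$ on all of $\mathcal{G}(n,\Sigma,\mu)$, at a cost polynomial in these parameters and $T$.
\end{defn}

\begin{rem}
The learner may be randomized, and need not produce an automaton. Since $\TV^2$ is bounded by both $\TV$ and the Kullback--Leibler (KL) divergence, our lower bounds apply to those losses too.
\end{rem}

\begin{defn}[LPN]
Fix a rational constant $\rho\in(0,1)$. The \textit{parity oracle} with secret $s\in\F^d$ returns independent pairs $(a,\xi)$, where $a$ is uniform in $\F^d$, the label $\xi$ lies in $\{\pm1\}$, and $\E[\xi\mid a]=\rho\chi(\ip as)$. The \textit{null oracle} returns uniform pairs. The \textit{advantage} of an algorithm is the difference between its acceptance probabilities under the two oracles. The \textit{LPN assumption} states that, for uniform $s$, every $\poly(d)$-time algorithm has negligible advantage.
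\end{defn}

This decision problem is polynomially equivalent to recovering $s$~\cite{BFKL93,KS06}. The algorithm of Blum, Kalai and Wasserman~\cite{BKW03} solves it in time $2^{O(d/\log d)}$. Implied constants below may depend on $\rho$.

The closest lower bounds are those for automata and hidden Markov models in~\cite{K94,MR05,SKLV18,HJW24}. They do not impose separation. Balle, Castro and Gavald\`a~\cite{BCG13} show, for a class of query algorithms, that the dependence on distinguishability cannot be removed. This is compatible with learning in time polynomial in $1/\mu$.

Several of our tools have precedents. Mixtures of product distributions that match moments of the uniform law are used by Chen and Moitra~\cite{CM19}, and moment matching with separated components is used for latent decision processes in~\cite{CDGR24}. Those constructions hide a component for a bounded horizon. Absorbing a linear function of the secret into the public part of an LPN sample is the device behind the circular-secure encryption of Applebaum \textit{et al.}~\cite{ACPS09}. Golowich, Moitra and Rohatgi~\cite{GMR24} use a related linearization to simulate weakly dependent LPN noise. Erasing the entries of a stream that fail to match independently drawn symbols is a form of rejection sampling, applied to PFSA streams in~\cite{CWR10}.

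\section{Exact Cancellation of Separating Biases}\label{seccancel}
We need many functions of a hidden variable, each of them injective, such that every nonempty product of distinct functions has mean zero.

\begin{defn}[Masking Functions]
Let $N\ge2$. On each interval $(t-1,t)$ with $1\le t\le N-1$, the function $\omega\mapsto\sum_{j=0}^{N-1}(j-\omega)^{-1}$ increases from $-\infty$ to $+\infty$. Let $\omega_t$ be its zero in that interval, and put
\begin{gather*}
f_t(\zeta)=\frac1{\zeta-\omega_t},\qquad \zeta\in\{0,\dots,N-1\}.
\end{gather*}
\end{defn}

\begin{prop}[Exact Cancellation]\label{propcancel}
For $L<N$ and all real numbers $A_1,B_1,\dots,A_L,B_L$,
\begin{gather}
\frac1N\sum_{\zeta=0}^{N-1}\prod_{t=1}^L\big(A_t+B_tf_t(\zeta)\big)=\prod_{t=1}^LA_t .
\end{gather}
\end{prop}
\begin{IEEEproof}
By the choice of $\omega_t$, we have $\sum_\zeta f_t(\zeta)=0$. The poles are distinct, so for every nonempty $S\subseteq\{1,\dots,L\}$ the partial fraction expansion gives
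\begin{gather*}
\prod_{t\in S}f_t(\zeta)=\sum_{t\in S}\frac{f_t(\zeta)}{\prod_{t'\in S\setminus\{t\}}(\omega_t-\omega_{t'})}.
\end{gather*}
Each such product therefore sums to zero over $\zeta$. Expanding the product in the statement leaves only the term with $S=\emptyset$.
\end{IEEEproof}

\begin{lem}\label{lemsize}
If $N=2^k$, then $1/N\le|f_t(\zeta)|\le k+2$, and $|f_t(\zeta)-f_t(\zeta')|\ge N^{-2}$ for $\zeta\ne\zeta'$.
\end{lem}
\begin{IEEEproof}
The first lower bound holds because $|\zeta-\omega_t|\le N$. The second follows from
$|f_t(\zeta)-f_t(\zeta')|=|\zeta-\zeta'|\,|f_t(\zeta)|\,|f_t(\zeta')|$.
For the upper bound, suppose that $\omega_t\le t-\frac12$; the other case is symmetric. The largest value of $|f_t|$ is then
\begin{gather*}
\frac1{\omega_t-(t-1)}\le\sum_{j<t}\frac1{\omega_t-j}=\sum_{j\ge t}\frac1{j-\omega_t}\le2+\sum_{i=1}^{N-1}\frac1i\le k+2 ,
\end{gather*}
as claimed.
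\end{IEEEproof}

\begin{example}
For $N=3$, the poles are $1\mp1/\sqrt3$, and
\begin{gather*}
f_1\approx(-2.366,\,1.732,\,0.634),\qquad f_2\approx(-0.634,\,-1.732,\,2.366),\qquad f_1f_2=(\tfrac32,\,-3,\,\tfrac32).
\end{gather*}
Draw $\zeta$ uniformly, and then draw two independent signs with means $f_1(\zeta)/3$ and $f_2(\zeta)/3$. Each sign has a different law for each value of $\zeta$. To an observer who does not know $\zeta$, the pair is exactly uniform.
\end{example}

\section{A Machine That Masks Its Own State}\label{secmachine}
\begin{notn}\label{notparam}
Fix integers $r\ge2$, $b\ge1$ and $R\ge1$. Let $\Sigma=\F^b$ and $d=rb$, and let $k$ be the least positive integer with $2^k>(k+1)r$. Put
\begin{gather*}
N=2^k,\qquad L=(k+1)r,\qquad V=\F^{k+1},\qquad n=L|V|^2=4LN^2,\\
\eta=\frac{\rho}{8LN\lceil\sqrt R\rceil},\qquad \mu=\frac{\rho}{n^3\lceil\sqrt R\rceil},\qquad \varepsilon=\frac{\rho^2}{800L}.
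\end{gather*}
Then $N\ge16$, $L\ge10$ and $L<N<2L$. Also $L=\Theta(r\log r)$ and $n=\Theta(L^3)$. The main case is $b=R=1$.
\end{notn}

\begin{notn}
A \textit{block} is a string $x\in\Sigma^L$. Cutting it into $k+1$ rows of $r$ symbols, we regard it as a $(k+1)\times d$ matrix over $\F$. Thus $xs\in V$ for $s\in\F^d$. The block $x_{<t}$ is obtained by replacing the symbols $x_t,\dots,x_L$ with zeros. The block $E_t(\sigma)$ has $\sigma$ in position $t$ and zeros elsewhere. The sign $\psi(\sigma)$ is $\chi$ applied to the first bit of $\sigma$. We write $z\in V$ as $(z_0,\zeta)$, where $z_0$ is a bit, and the other $k$ bits are read as an integer $\zeta\in\{0,\dots,N-1\}$.
\end{notn}

\subsection{Functional Description of the Machine}
A state is a triple $(t,c,z)$, consisting of a position $t\in\{1,\dots,L\}$, a register $c\in V$ and a mask $z\in V$. Its row is
\begin{gather}
\pi_{(t,c,z)}(\sigma)=\frac{1+\psi(\sigma)g_t(c,z)}{|\Sigma|},\qquad
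g_t(c,z)=\mathbf 1_{\{t=1\}}\frac\rho4\chi(z_0)+\kappa(t,c,z_0)f_t(\zeta).\label{eqrow}
\end{gather}
The first term of $g_t$ is the signal that a learner must predict. The second separates the states, by means of the following table $\kappa$. The table does not depend on any secret.

\begin{lem}\label{lemtable}
There is a rational table $\kappa$, computable in time $\poly(r,\log R)$, such that $|\kappa(t,c,z_0)f_t(\zeta)|\le\eta$ everywhere, and the $n$ numbers $g_t(c,z)$ are pairwise at least $2\mu$ apart.
\end{lem}
\begin{IEEEproof}
Let $\kappa_0=\eta/(k+2)$ and $\gamma=\kappa_0/(4nN^2)$, so that $\gamma/\mu=LN/(2(k+2))\ge8$. We take the entries from the grid
\begin{gather*}
\{\kappa_0/2+2\gamma Nj:\ 0\le j\le nN\}\subset[\kappa_0/2,\kappa_0].
\end{gather*}
Lemma~\ref{lemsize} gives the bound by $\eta$. It also shows that the $N$ values belonging to one triple $(t,c,z_0)$ are at least $\kappa_0/(2N^2)\ge\gamma$ apart.

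To treat different triples, use bisection to compute rationals $\tilde f_t(\zeta)$ within $\mu$ of $f_t(\zeta)$, with $|\tilde f_t(\zeta)|\ge1/N$. Define $\tilde g_t$ by using $\tilde f_t$ in Eq.~\eqref{eqrow}. Choose the entries of $\kappa$ one at a time, requiring the $N$ new values of $\tilde g$ to be at least $\gamma$ from all earlier values. Each pair of a new and an earlier value forbids an open interval of length at most $2\gamma N$, and hence at most one grid point. There are fewer than $nN$ such pairs, so a choice is always available. The true values for different triples are then at least $\gamma-2\mu\ge2\mu$ apart.
\end{IEEEproof}

\subsection{Operational Description of the Machine}
\begin{defn}[Self-Masking Automaton]
Let $s\in\F^d\setminus\{0\}$. The automaton $G_s$ starts at $q_0=(1,0,0)$, has the rows in Eq.~\eqref{eqrow}, and has the transitions
\begin{gather*}
\delta\big((t,c,z),\sigma\big)=\begin{cases}(t+1,\ c+E_t(\sigma)s,\ z)&\text{if }t<L,\\ (1,\ 0,\ c+E_L(\sigma)s)&\text{if }t=L.\end{cases}
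\end{gather*}
Only the states reachable from $q_0$ are retained.
\end{defn}

During a block $x$, the register at position $t$ holds $x_{<t}s$. At the end of the block, $xs$ becomes the new mask. From the state $(1,0,z)$, the block $x$ therefore has probability $|\Sigma|^{-L}\Lambda_s(x\mid z)$, where
\begin{gather}\label{eqlambda}
\Lambda_s(x\mid z)=\prod_{t=1}^L\big(1+\psi(x_t)g_t(x_{<t}s,z)\big).
\end{gather}
Successive blocks form a Markov chain with kernel $K_s(y,x)=|\Sigma|^{-L}\Lambda_s(x\mid ys)$.

\begin{prop}[Perfect Masking]\label{propmask}
For every block $x$,
\begin{gather}\label{eqmask}
\frac1{|V|}\sum_{z\in V}\Lambda_s(x\mid z)=1 .
\end{gather}
Consequently, $K_s$ is doubly stochastic.
\end{prop}
\begin{IEEEproof}
Fix $x$ and $z_0$. The coefficients $\psi(x_t)\kappa(t,x_{<t}s,z_0)$ do not depend on $\zeta$. By Proposition~\ref{propcancel}, the average of Eq.~\eqref{eqlambda} over $\zeta$ is $1+\frac\rho4\psi(x_1)\chi(z_0)$. Averaging over $z_0$ gives Eq.~\eqref{eqmask}. Since $s\ne0$, the vector $ys$ is uniform in $V$ when $y$ is a uniform block. Hence $\sum_yK_s(y,x)=1$.
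\end{IEEEproof}

\begin{defn}[Block Stream]
The block stream of $G_s$ is the concatenation $X^1X^2\cdots$, where $X^0$ is a uniform block, which is not shown, and $X^i\sim K_s(X^{i-1},\cdot)$. By Proposition~\ref{propmask}, every $X^i$ is uniform.
\end{defn}

\begin{prop}[Properties of the Automaton]\label{propprops}
The automaton $G_s$ is strongly connected and belongs to $\mathcal G(n,\Sigma,\mu)$. Its stationary stream is obtained by deleting the first $J$ symbols of the block stream, for an independent uniform $J\in\{0,\dots,L-1\}$. Every state has stationary probability at least $1/(2n)$. If $b=1$, all symbol probabilities lie in $[1/3,2/3]$.
\end{prop}
\begin{IEEEproof}
Rows with biases $g$ and $g'$ are at distance $|g-g'|/2$, so separation follows from Lemma~\ref{lemtable}. We have $|g_t|\le\rho/4+\eta\le1/3$, which proves the last claim and shows that every symbol is always possible. From any state, finishing the current block and then emitting the zero block leads to $q_0$. This proves strong connectivity.

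The block stream is the output of $G_s$ from the state $(1,0,X^0s)$. The law of its state sequence is invariant under a shift by $L$, so the uniform shift $J$ makes it stationary. Finally, $\Lambda_s\ge1-\rho/4-L\eta\ge1/2$. If $(t,c,z)$ is reachable, then $c$ is in the range of the linear map $x\mapsto x_{<t}s$, and at least a fraction $1/|V|$ of all blocks map to $c$. The stationary probability of $(t,c,z)$ is thus at least $1/(2L|V|^2)=1/(2n)$.
\end{IEEEproof}

\section{Generating the Stream Without the Secret}\label{secgen}
A uniform mask makes the next block white. However, the actual mask depends on $s$, and so do the register values that it hides. Pseudorandomness of the masks cannot simply be assumed in this circular situation. We instead generate the exact law of the stream from the parity oracle.

\subsection{Construction of the Backward Generator}
Expand each bias in characters of $V\times V$:
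\begin{gather*}
g_t(c,z)=\sum_{(\alpha,u)\in V\times V}\widehat g_t(\alpha,u)\,\chi(\ip\alpha c+\ip uz),\qquad \|g_t\|=\sum_{\alpha,u}|\widehat g_t(\alpha,u)|.
\end{gather*}

\begin{defn}[Terms]
A term is a sequence $\tau=(\tau_1,\dots,\tau_L)$, in which each $\tau_t$ is either a blank or a pair $(\alpha_t,u_t)\in V\times V$. It is \textit{empty} if all entries are blank. For a block $x$, define
\begin{gather*}
w_\tau=\prod_t\psi(x_t)\widehat g_t(\alpha_t,u_t),\qquad u_\tau=\sum_tu_t\in V,\qquad v_\tau=\sum_tx_{<t}^{\top}\alpha_t\in\F^d,
\end{gather*}
where $t$ ranges over the non-blank entries. None of these quantities depends on $s$.
\end{defn}

\begin{prop}[Expansion in Parities]\label{propexpand}
For all blocks $x,y$,
\begin{gather}\label{eqexpand}
\Lambda_s(x\mid ys)=1+\sum_{\tau:\,u_\tau\ne0}w_\tau\,\chi\big(\ip{y^\top u_\tau+v_\tau}{s}\big).
\end{gather}
Moreover, the sum of $|w_\tau|$ over all nonempty terms is at most $\rho$.
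\end{prop}
\begin{IEEEproof}
Multiplying out Eq.~\eqref{eqlambda} gives
\begin{gather*}
\Lambda_s(x\mid z)=\sum_\tau w_\tau\,\chi(\ip{u_\tau}z+\ip{v_\tau}s).
\end{gather*}
Averaging over $z$ retains exactly the terms with $u_\tau=0$. By Eq.~\eqref{eqmask}, these terms sum to $1$. Substituting $z=ys$ in the others proves Eq.~\eqref{eqexpand}.

The second summand of $g_t$ is bounded by $\eta$, on a domain with $4N^2$ points. By Parseval's identity and the Cauchy--Schwarz inequality, its coefficients have absolute sum at most $2N\eta$. Hence $\sum_t\|g_t\|\le\rho/4+2LN\eta\le\rho/2$, and
\begin{gather*}
\sum_{\tau\text{ nonempty}}|w_\tau|=\prod_t(1+\|g_t\|)-1\le e^{\rho/2}-1\le\rho ,
\end{gather*}
which is the second claim.
\end{IEEEproof}

\subsection{Operational Description of the Generator}
Given a block $x$, a \textit{backward step} produces the preceding block $y$ as follows:
\begin{enumerate}
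\item Select a nonempty term, choosing $\tau$ with probability $|w_\tau|/\rho$. With the remaining probability, select nothing.
\item If nothing was selected, or if $u_\tau=0$, return a uniform block.
\item Otherwise, read pairs $(a,\xi)$ from the oracle, erasing them until one has $\xi=\operatorname{sign}(w_\tau)$.
\item Return a uniform solution $y$ of $y^\top u_\tau=a+v_\tau$.
\end{enumerate}
To generate $m$ blocks, draw $X^m$ uniformly, and obtain $X^{m-1},\dots,X^1$ by successive backward steps.

\begin{prop}[Exact Generation]\label{propgen}
With the parity oracle for $s\ne0$, the string $X^1\cdots X^m$ has the law of the first $m$ blocks of the block stream of $G_s$. With the null oracle, it is white noise.
\end{prop}
\begin{IEEEproof}
All densities are taken relative to uniform laws. For $s\ne0$, the label of a parity sample is unbiased. The vector $a$ retained in Step 3 therefore has density $1+\rho\operatorname{sign}(w_\tau)\chi(\ip as)$. Since $u_\tau\ne0$, the linear map $y\mapsto y^\top u_\tau$ is onto $\F^d$. The block returned in Step 4 thus has density
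\begin{gather*}
1+\rho\operatorname{sign}(w_\tau)\,\chi\big(\ip{y^\top u_\tau+v_\tau}{s}\big).
\end{gather*}
Averaging over Step 1 yields the right side of Eq.~\eqref{eqexpand}. A backward step from $x$ hence returns $y$ with probability $K_s(y,x)$. The joint law of the output is $|\Sigma|^{-L}\prod_{i=2}^mK_s(X^{i-1},X^i)$, which is the law of the block stream.

With the null oracle, the retained vector $a$ is uniform. Each backward step then returns a uniform block, independently of the blocks already generated.
\end{IEEEproof}

\begin{lem}\label{lemcost}
For either oracle in Proposition~\ref{propgen} and any integer $B\ge1$, a backward step can be carried out within total variation distance $2^{-B}$ in time $\poly(d,B,\log R)$.
\end{lem}
\begin{IEEEproof}
Bisection gives the poles, and hence all $n$ coefficients $\widehat g_t(\alpha,u)$, to $B+O(\log n)$ bits within this time. In Step 1, the probability of selecting a term whose first non-blank entry is $t$ equals $\rho^{-1}\|g_t\|\prod_{t'>t}(1+\|g_{t'}\|)$. Given $t$, the entries are independent. Entry $t$ is drawn with weights $|\widehat g_t|$, and each later entry $t'$ with weights $|\widehat g_{t'}|$ and weight $1$ for the blank. This takes $O(L)$ draws from explicit lists. Replacing the coefficients by their approximations changes the signed weights $w_\tau$ by $O(n)$ times the rounding error in total absolute value, since $\sum_t\|g_t\|\le1/2$. Each trial in Step 3 succeeds with probability $1/2$, so we may stop after $B+2$ trials. Step 4 is linear algebra over $\F$.
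\end{IEEEproof}

We can now turn a learner into an algorithm for LPN.

\begin{prop}[Main Result]\label{propmain}
Take the parameters of Notation~\ref{notparam}. Suppose that a learner with $R$ runs of length $T\ge2L$ has risk at most $\varepsilon$ and cost at most $C$ on every $G_s$. Then an algorithm running in time $C\cdot\poly(d,\log C)$ distinguishes the parity oracle from the null oracle with advantage at least $\rho/20$, for every $s\ne0$.
\end{prop}
\begin{IEEEproof}
\textbf{(Simulating the runs:)} Let $m=\lceil T/L\rceil$. Generate $m$ blocks, and keep the string with probability $\frac12(1+\frac\rho4\psi(\sigma))$, where $\sigma$ is its first symbol. Otherwise start again. Each attempt succeeds with probability $1/2$. Produce $R$ strings in this way, and cut them to length $T$.

Under the parity oracle, the first block of a kept string has density $1+\frac\rho4\psi(x_1)$, and later blocks follow $K_s$. In a true run, the first block has density $\Lambda_s(x\mid0)$, and later blocks again follow $K_s$. Within the first block, the two conditional laws of each symbol have biases $g$ and $g'$, with $|g-g'|\le\eta$ and $|g'|\le1/4$. Their KL divergence is at most their chi-square divergence, which is $(g-g')^2/(1-g'^2)\le2\eta^2$. By the chain rule and Pinsker's inequality, the $R$ simulated runs are within total variation distance
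\begin{gather}\label{eqsim}
\eta\sqrt{RL}\le\frac{\rho}{8N\sqrt L}\le\frac\rho{384}
\end{gather}
of $R$ true runs of $G_s$.

\textbf{(The test:)} Choose $i$ uniformly from $\{2,\dots,m\}$, and let $t=(i-1)L+1\le T$. Run the learner, for at most $C$ steps, until it predicts the $t$-th symbol $\sigma$ of the last run. Let $\theta$ be the sign of the mean of $\psi$ under $\widehat\pi_t$. Put $\theta=1$ if this mean is zero or there is no valid prediction. Accept if $\psi(\sigma)=\theta$.

\textbf{(Null oracle:)} The symbol $\sigma$ is uniform and independent of everything the learner has seen. The test accepts with probability exactly $1/2$.

\textbf{(Parity oracle:)} First suppose that the learner receives true runs. There are $m-1\ge T/(2L)$ choices of $t$, so its expected loss at time $t$ is at most $2L\varepsilon=\rho^2/400$. The state at that time has the form $(1,0,z)$. Its bias $g$ is within $\eta$ of $\frac\rho4\chi(z_0)$. Since $\eta\le\rho/1280$, the bias has sign $\chi(z_0)$ and magnitude at least $\rho/5$. If $\theta\ne\chi(z_0)$, the prediction is therefore at distance at least $\rho/10$ from the true row. Markov's inequality gives $\Pr[\theta\ne\chi(z_0)]\le1/4$. The acceptance probability is
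\begin{gather*}
\frac12+\frac12\E[\theta g]\ge\frac12+\frac12\Big(\frac\rho8-\eta\Big).
\end{gather*}
By Eq.~\eqref{eqsim}, the acceptance probability on simulated runs is at least
$\frac12+\frac\rho{16}-\frac\rho{2560}-\frac\rho{384}\ge\frac12+\frac\rho{17}$.

\textbf{(Running time:)} Allow at most $B$ attempts per run, and implement the backward steps by Lemma~\ref{lemcost}. There are at most $RBm$ such steps, so each acceptance probability changes by $O(RBm2^{-B})$. Since $RT\le C$, a choice of $B=O(\log C)$ leaves an advantage of at least $\rho/20$ and gives the stated running time.
\end{IEEEproof}

\section{Performance of Learners With and Without Resets}\label{secperf}
For comparison, we prove two upper bounds in the same model. Here $n,\Sigma,\mu$ and $\varepsilon\in(0,1)$ are arbitrary. The first bound adapts the state-merging method of~\cite{RST98,CT04,PG07}.

\begin{prop}[Learning With Resets]\label{propreset}
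There is a polynomial learner with $T_0=1$ and
\begin{gather*}
R=O\Big(\frac{n|\Sigma|}{\varepsilon}\Big(|\Sigma|+\log\frac n\varepsilon\Big)\Big(\frac1{\mu^2}+\frac1\varepsilon\Big)\Big).
\end{gather*}
\end{prop}
\begin{IEEEproof}
Let $\nu=\min\{\mu/5,\sqrt{\varepsilon/3}\}$ and $A=n|\Sigma|+1$. Take the least $M$ with $2^{|\Sigma|}e^{-2M\nu^2}\le\varepsilon/(3A)$, and put $R=\lceil3AM/\varepsilon\rceil$. By Hoeffding's inequality, the empirical law of $M$ independent symbols is within $\nu$ of their true law, except with probability $\varepsilon/(3A)$.

The learner grows a graph whose nodes carry estimated rows. There is one entry arc, and one arc for each node and symbol. Every arc is open when it is created, and initially there are no nodes. In each run, the learner follows the graph and predicts with the row of the current node, until it meets an open arc. It records the next symbol on that arc, and predicts arbitrarily for that symbol and the rest of the run. An arc with $M$ records is closed. It is directed to a node whose row is within $2\nu$ of the empirical law of the records, if there is one. Otherwise it is directed to a new node carrying this law.

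Call the graph \textit{sound} if its nodes correspond to distinct states, its closed arcs are correct, and its rows are within $\nu$ of the true rows. While it is sound, each record is a fresh draw from the row of the state to which the arc truly leads. We may thus draw in advance $M$ records for each of the at most $A$ true arcs. Except with probability $\varepsilon/3$, all their empirical laws are accurate to within $\nu$. On this event the graph stays sound: estimates of the same row are within $2\nu$, and estimates of different rows are at least $\mu-2\nu\ge3\nu$ apart.

Let $e_i$ be the probability that the graph has been sound up to the start of run $i$, and that run $i$ makes a record. Then $\sum_ie_i\le AM$. The runs are independent and identically distributed, and the graph only grows, so $e_i$ is non-increasing. Hence $e_R\le\varepsilon/3$. The risk is at most $\varepsilon/3+e_R+\nu^2\le\varepsilon$.
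\end{IEEEproof}

The second bound uses a quantitative form of the synchronization phenomenon studied in~\cite{TC11}.

\begin{prop}[Learning Without Resets]\label{propwindow}
Let $\ell=\lceil2\mu^{-2}\ln(8n/\varepsilon)\rceil$. There are $T_0=O(|\Sigma|^{\ell+1}/\varepsilon^3)$ and a single-stream learner that has risk at most $\varepsilon$ on $\mathcal G(n,\Sigma,\mu)$, at cost $\poly(T)$, for every $T\ge T_0$.
\end{prop}
\begin{IEEEproof}
We may assume $|\Sigma|\ge2$. Let $P_q(w)$ be the probability of emitting $w$ from $q$. Distinct states $p,p'$ satisfy $\sum_\sigma\sqrt{\pi_p(\sigma)\pi_{p'}(\sigma)}\le\sqrt{1-\mu^2}$. Two paths that have merged stay merged, so induction on $\ell$ gives
\begin{gather*}
\sum_{w\in\Sigma^\ell:\ \delta(q,w)\ne\delta(q',w)}\sqrt{P_q(w)P_{q'}(w)}\le(1-\mu^2)^{\ell/2}\le\frac\varepsilon{8n}.
\end{gather*}
Let $\widehat q(w)$ maximize $P_q(w)$ over $q$, and put $\phi(w)=\delta(\widehat q(w),w)$. Since $P_q(w)\le\sqrt{P_q(w)P_{\widehat q(w)}(w)}$, the probability under $P_q$ that $\delta(q,w)\ne\phi(w)$ is at most $\varepsilon/8$. Call a time $t>\ell$ \textit{bad} if $q(t)\ne\phi(w)$, where the \textit{context} $w$ consists of the preceding $\ell$ symbols. The expected number of bad times is at most $\varepsilon T/8$.

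For each context, the learner groups the symbols that follow its occurrences into consecutive batches of size $M=\lceil4|\Sigma|/\varepsilon^2\rceil$. It predicts with the empirical law of the latest complete batch of the current context. There are at most $\ell+M|\Sigma|^\ell$ times at which no such batch exists.

For the analysis, give each context $w$ a list of independent draws from $\pi_{\phi(w)}$. Its $j$-th occurrence emits the $j$-th entry, unless the time is bad, in which case that entry is skipped and the symbol is drawn separately. Badness is determined by the past, so this generates the correct law. For a batch, let $D$ be the distance between $\pi_{\phi(w)}$ and the empirical law of its $M$ list entries. Then $\E D\le\frac12\sqrt{|\Sigma|/M}\le\varepsilon/4$, and $D$ is independent of whether the batch is ever begun.

At a time that is not bad, the error in total variation is at most $D$ plus the fraction of bad entries in the batch used. Each batch is used at most $M$ times, and at most $T/M+|\Sigma|^\ell$ batches are begun. Therefore
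\begin{gather*}
\sum_t\E\,\TV(\pi_{q(t)},\widehat\pi_t)\le\ell+M|\Sigma|^\ell+2\cdot\frac{\varepsilon T}8+\frac\varepsilon4\big(T+M|\Sigma|^\ell\big).
\end{gather*}
This is at most $\varepsilon T$ once $T\ge2(\ell+2M|\Sigma|^\ell)/\varepsilon$. The claim follows from $\TV^2\le\TV$.
\end{IEEEproof}

\section{Asymptotic Complexity of Learning}\label{seccomplex}
\begin{cor}[Resets Are Necessary]\label{corsingle}
Under the LPN assumption, there is no polynomial learner with $R=1$. This holds for strongly connected binary automata with $\mu=\rho n^{-3}$ and $\varepsilon=\Theta(n^{-1/3})$, whose symbol probabilities lie in $[1/3,2/3]$ and whose stationary state probabilities are at least $1/(2n)$.
\end{cor}
\begin{IEEEproof}
Take $b=R=1$ and $r=d$. By Proposition~\ref{propprops}, the automata $G_s$ have the stated properties, and $n$, $1/\mu$ and $1/\varepsilon$ are polynomial in $d$. With $T=\max\{T_0,2L\}$, a polynomial learner has cost $\poly(d)$. A uniform secret is zero with probability only $2^{-d}$, so Proposition~\ref{propmain} contradicts the assumption.
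\end{IEEEproof}

\begin{cor}[Optimal Exponent for Resets]
Under the LPN assumption, for every $c\in(0,2)$ and every polynomial $p$, no polynomial learner for binary automata uses only $p(n,1/\varepsilon)\,\mu^{-2+c}$ runs. Hence the exponent of $\mu$ in Proposition~\ref{propreset} is optimal.
\end{cor}
\begin{IEEEproof}
Take $b=1$ and $r=d$. The values of $n$ and $\varepsilon$ do not depend on $R$, and $p(n,1/\varepsilon)\le n^{c_0}$ for a constant $c_0$. Fix an integer $j>(c_0+7)/c$ and take $R=n^{2j}$, so that $\mu=\rho n^{-3-j}$. For large $d$, the learner uses at most $\rho^{-2}n^{c_0+6+(2-c)j}\le R$ runs, and it can ignore any others. All parameters are polynomial in $d$, and Proposition~\ref{propmain} applies as before.
\end{IEEEproof}

\begin{cor}[Quantitative Lower Bounds]
Take the parameters of Notation~\ref{notparam} with $R=1$. Let $C$ be the cost of a learner that has risk at most $\varepsilon$ on $\mathcal G(n,\Sigma,\mu)$ at some length $T\ge2L$.
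\begin{enumerate}
\item If constant advantage for LPN requires time $2^{d^{\Omega(1)}}$, then $C\ge2^{(1/\mu)^{\Omega(1)}}$ for the binary alphabet.
\item If it requires time $2^{\Omega(d/\log d)}$, then $C\ge|\Sigma|^{\Omega(r/\log d)}$, where $r=\Theta(\varepsilon^{-1}/\log\varepsilon^{-1})$ and $r=\Omega(\mu^{-1/10})$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
We have $1/\varepsilon=\Theta(r\log r)$, $1/\mu=\Theta((r\log r)^9)$ and $2^d=|\Sigma|^r$. Both statements follow by substitution in Proposition~\ref{propmain}.
\end{IEEEproof}

\begin{rem}
The first statement shows that a power of $1/\mu$ must appear in the exponent of Proposition~\ref{propwindow}. For the second, recall that any stationary $n$-state hidden Markov model can be predicted with KL risk $\varepsilon$ at cost $|\Sigma|^{O(\varepsilon^{-1}\log n)}$~\cite[Theorem 2]{HJW24}. Our exponent is within a factor polylogarithmic in $d$ of this generic one. Under the stronger assumption, separation by $\rho n^{-3}$ thus gives almost no benefit on a single stream in this range of parameters.
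\end{rem}

\begin{cor}[Pseudorandom Streams]\label{corprg}
Let $b=R=1$, and let $s$ be a uniform nonzero secret. Under the LPN assumption, no polynomial-time algorithm distinguishes the stationary stream of $G_s$ from white noise with non-negligible advantage. Yet its entropy rate is at most $\ln2-\rho^2/(50L)$ nats.
\end{cor}
\begin{IEEEproof}
Run the generator with $B=d$ in Lemma~\ref{lemcost}, and delete the first $J$ symbols as in Proposition~\ref{propprops}. Up to negligible error, this maps the parity oracle to the stationary stream and the null oracle to white noise, at any polynomial length. This proves the first claim. Since transitions are deterministic, the entropy rate is the stationary average of the entropies of the rows. States with $t=1$ have total probability $1/L$, and their rows are at distance at least $\rho/10$ from uniform. Pinsker's inequality gives the second claim.
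\end{IEEEproof}

\section{Intuitive Interpretation \& Potential Applications}\label{secdiscuss}
Separation is useful to a learner that can collect many symbols known to come from the same state. A reset provides these: equal prefixes lead to equal states. In the stream of $G_s$, equal prefixes of two blocks lead to the same register but generally to different masks. Pooling the observations averages over the mask, and Proposition~\ref{propmask} shows that this removes all information about the register.

The same cancellation drives the reduction. Terms with $u_\tau=0$ would require parities of vectors $v_\tau$ that are already fixed, and the oracle does not answer such queries. Their total contribution is constant. Every other term involves a nonzero combination of rows of the preceding block. When time runs backwards, that block is still free to absorb an oracle sample.

One consequence needs no assumption. If the first $b$ coordinates of $s$ are not all zero, then any $r$ consecutive symbols of the stationary stream are exactly uniform. Indeed, a single block is uniform, and the mask $ys$ remains uniform given the last $r-1$ symbols of $y$, so Eq.~\eqref{eqmask} applies. The laws of windows of length at most $r$ therefore carry no information about the source.

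The difficulty also does not come from a lack of synchronizing strings. Suppose that the first symbol of each block is written in a second copy of the alphabet. Then any $2L$ consecutive symbols determine the state, and the reduction of Proposition~\ref{propmain} still applies, since it can insert these marks itself.

Corollary~\ref{corprg} also limits randomness testing and entropy rate estimation for separated sources. More generally, a polynomial-time guarantee for single-stream reconstruction needs a hypothesis beyond distinguishability and frequent visits to every state.

\section{Summary, Conclusions \& Future Work}\label{secsumm}
Under the LPN assumption, distinguishable PFSA cannot be learned in polynomial time from a single stream, and the number of runs needed for efficient learning has exponent exactly $2$ in the inverse separation. The obstruction is computational, since polynomially many symbols suffice for prediction with unbounded computation.

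Three questions remain. We have not determined the exact power of $1/\mu$ in the exponent of the single-stream running time. Our results do not decide whether constant separation over a large alphabet permits time polynomial in $n$, $|\Sigma|$ and $1/\varepsilon$. Finally, the construction relies on exact cancellation, and it is open whether a small random perturbation of the rows makes every transition graph learnable from one stream.

\end{document}
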